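# An elementary derivation of optimality conditions for topology optimization of strained photonic devices

Claude

*Autonomous unpublished manuscript*

**Abstract** Adam, Hintermüller and Surowiec established first- and second-order optimality conditions for a multi-material phase-field problem in linear elasticity. Their setting is a bounded planar Lipschitz domain with clamped boundary and a bounded, uniformly elliptic elasticity tensor that depends smoothly on the phases. The second-order conditions concern a linear strain objective and are posed in the $H^1$-norm. The original proof rests on a $W^{1,p}$-regularity theorem for elliptic systems. Here the conditions are proved under the same hypotheses without citing any regularity theorem. The first-order condition needs only the Lax–Milgram lemma. For the second-order conditions, one explicit test function gives a weighted energy estimate, and the Cauchy–Schwarz inequality controls products with $H^1$-functions. A single Taylor estimate then yields both derivatives of the control-to-state mapping and both second-order conditions.

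**Keywords** Topology optimization · Phase-field · Elasticity · Optimality conditions · Weighted energy estimates

## 1 Introduction

Tensile strain improves the light emission of Germanium. In a Germanium-on-Silicon microbridge, this strain is determined by the arrangement of the materials. Adam et al. (2018) formulated the design of the cross-section as a phase-field optimization problem. Their Theorems 1–3 give a first-order necessary condition, a second-order necessary condition, and a sufficient condition for quadratic growth in $H^1$.

The difficulty lies in the norm. The phase field enters the leading coefficient of the state equation, and $H^1$ does not embed into $L^\infty$. For perturbations measured in $H^1\cap L^\infty$, first derivatives and optimality conditions were obtained by Blank et al. (2014), and second derivatives by Rupprecht (2016); see also Blank and Urmann (2025). To dispense with the $L^\infty$-norm, Adam et al. (2018) invoke a vector-valued version of the $W^{1,p}$-estimate, $p>2$, in Bensoussan and Frehse (2002). Estimates of this kind are due to Meyers (1963) and Gröger (1989); for elasticity, see Herzog et al. (2011). The recent second-order analysis of scalar coefficient problems by Alalabi et al. (2026) also relies on this theory.

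The goal of this paper is to prove all three theorems by elementary means. There are three simplifications.

1. Higher integrability is not used. The first-order condition requires no substitute for it. At second order, it is replaced by an $L^2$-estimate with weight $|x-a|^{-s}$, which follows from testing the equation once.
2. One residual identity replaces the differentiability theory of Nemytskii operators and the separate proofs of Lipschitz continuity, differentiability and twice differentiability of the state.
3. Quadratic growth is read off directly from the resulting expansion.

The ingredients have classical origins. The use of Wirtinger's inequality on circles in planar elliptic problems goes back to Morrey (1938) and Piccinini and Spagnolo (1972); compare Widman (1971). Lemma 2 is a weighted form of that argument. Lemma 3 is a simple variant of the multiplier inequalities of Morrey (1966) and Olsen (1995). The end of the proof of Lemma 4 is a case of the converse Taylor theorem (Abraham and Robbin 1967). The passage from an expansion to second-order conditions is standard; see Maurer and Zowe (1979) and Bonnans and Shapiro (2000). Our contribution is to combine these ideas into a short proof, and we prove each of them in the form needed. Only the Lax–Milgram lemma and textbook facts about $H^1$ are taken for granted.

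Section 2 recalls the model. Section 3 treats existence, the first-order condition and the second-order conditions, in this order. Section 4 concludes, and the Appendix clarifies which cone belongs in the second-order necessary condition.

## 2 Model

In this section, we recall the problem of Adam et al. (2018). For $\Omega\subset\mathbb R^2$, let $H:=H^1(\Omega,\mathbb R^N)$ with norm $\|\cdot\|$, and let $V:=H_0^1(\Omega,\mathbb R^2)$ with norm $\|v\|_V:=\|\nabla v\|_{L^2}$. Elements of $V$ are extended by zero to $\mathbb R^2$.

### 2.1 Forward problem

A phase field $\varphi\in H$ describes the concentrations of $N$ materials, two of which are Ge and SiN. It determines an elasticity tensor $\mathbb C(\varphi)$ and a pre-stress

$$F(\varphi):=\epsilon_0\,\varphi_{Ge}\,\mathbb C(\varphi)I-\sigma_0\,\varphi_{SiN}\,I,\tag{1}$$

where $\epsilon_0,\sigma_0\in\mathbb R$ and $I$ is the identity matrix. Write $e(u):=\operatorname{sym}\nabla u$. For $f\in L^2(\Omega,\mathbb R^{2\times2})$, let $T_\varphi f$ denote the solution $u\in V$ of

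$$\int_\Omega\mathbb C(\varphi)e(u):e(v)\,dx=\int_\Omega f:e(v)\,dx\quad\text{for all }v\in V.\tag{2}$$

The displacement is $S(\varphi):=T_\varphi F(\varphi)$.

### 2.2 Phase-field constraints

Material $i$ is prescribed on a possibly empty set $\Pi_i\subset\Omega$. The Gibbs simplex and the feasible set are the convex sets

$$\mathscr G:=\Big\{\varphi\in H\ \Big|\ \varphi\ge0,\ \sum_{i=1}^N\varphi_i=1\text{ a.e.}\Big\},\qquad \mathscr G_{ad}:=\{\varphi\in\mathscr G\mid\varphi_i=1\text{ a.e. on }\Pi_i\text{ for all }i\}.$$

### 2.3 Optimization problem

Given $\alpha,\varepsilon>0$ and $J^0:V\to\mathbb R$, the problem is

$$\min_{\varphi\in\mathscr G_{ad}}\ \mathscr J(\varphi):=J^0(S(\varphi))+\frac\alpha2\int_\Omega\Big(\varepsilon|\nabla\varphi|^2+\frac1\varepsilon\varphi\cdot(1-\varphi)\Big)dx.\tag{3}$$

## 3 Existence and optimality conditions

Theorems 1–3 below correspond to the theorems with the same numbers in Adam et al. (2018). The existence result is included for completeness and is not used in their proofs.

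### 3.1 Existence of an optimal topology

We work under the assumptions of that paper.

**(A1)** The sets $\Omega\subset\mathbb R^2$ and $\Pi_i\subset\Omega$ are bounded, open and Lipschitz. The closures of the $\Pi_i$ are pairwise disjoint.

**(A2)** The functional $J^0$ is weakly lower semicontinuous and has a lower bound on each bounded set.

**(A3)** The tensor $\mathbb C(\varphi)(x)=\widehat{\mathbb C}(\varphi(x))$ is given by a $C^1$-mapping $\widehat{\mathbb C}$ on $\mathbb R^N$, and both $\widehat{\mathbb C}$ and $\widehat{\mathbb C}'$ are globally Lipschitz. There are $c_1,c_2>0$ such that

$$\widehat{\mathbb C}(y)\xi:\xi\ge c_1|\xi|^2,\qquad|\widehat{\mathbb C}(y)\xi|\le c_2|\xi|\qquad(y\in\mathbb R^N,\ \xi\in\mathbb R^{2\times2}).$$

The lower bound will be used for symmetric $\xi$ only. As in the usual proof of Korn's first inequality, we add a null Lagrangian to (2). Put $\kappa:=c_1/2$, $\Lambda:=c_2+\kappa$ and

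$$A(\xi,\zeta):=\mathbb C(\varphi)\operatorname{sym}\xi:\operatorname{sym}\zeta+\kappa\,(\xi_{11}\zeta_{22}+\xi_{22}\zeta_{11}-\xi_{12}\zeta_{21}-\xi_{21}\zeta_{12}).$$

Since $2|\operatorname{sym}\xi|^2+2\det\xi=|\xi|^2+(\operatorname{tr}\xi)^2$, we have

$$A(\xi,\xi)\ge\kappa|\xi|^2,\qquad|A(\xi,\zeta)|\le\Lambda|\xi||\zeta|.\tag{4}$$

For $\xi=\nabla u$ and $\zeta=\nabla v$ with $u,v\in V$, the added term has integral zero by integration by parts. Thus (2) is equivalent to

$$\int_\Omega A(\nabla u,\nabla v)\,dx=\int_\Omega\operatorname{sym}f:\nabla v\,dx\quad\text{for all }v\in V.\tag{5}$$

By the Lax–Milgram lemma, $T_\varphi$ is well defined and $\|T_\varphi f\|_V\le\kappa^{-1}\|f\|_{L^2}$ for every $\varphi\in H$. In particular, $S(\mathscr G)$ is bounded. Subtracting the state equations for $\psi$ and $\varphi$ gives

$$S(\psi)-S(\varphi)=T_\psi\big[F(\psi)-F(\varphi)-(\mathbb C(\psi)-\mathbb C(\varphi))e(S(\varphi))\big]\tag{6a}$$

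and, with the roles exchanged,

$$S(\psi)-S(\varphi)=T_\varphi\big[F(\psi)-F(\varphi)-(\mathbb C(\psi)-\mathbb C(\varphi))e(S(\psi))\big].\tag{6b}$$

**Lemma 1** *If (A1)–(A3) hold, then (3) has a minimizer.*

*Proof* Let $g_i:=\min\{1,\operatorname{dist}(\cdot,\bigcup_{j\ne i}\Pi_j)\}$. By (A1), $\sum_jg_j>0$ on $\overline\Omega$, so $(g_i/\sum_jg_j)_i$ is feasible. A minimizing sequence $\varphi^n$ is bounded in $H$, because $J^0$ is bounded below on $S(\mathscr G)$. By Rellich's theorem, a subsequence converges weakly and almost everywhere to some $\varphi\in\mathscr G_{ad}$. Along it, (6a) and dominated convergence give $S(\varphi^n)\to S(\varphi)$ in $V$. Hence $\mathscr J(\varphi)\le\liminf\mathscr J(\varphi^n)$. □

### 3.2 First-order optimality conditions

Differences of feasible points are bounded functions. As in Blank et al. (2014), it is therefore enough to differentiate in bounded directions.

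**Theorem 1** *Assume (A1)–(A3). Let $\varphi$ be a local minimizer of (3), and let $J^0$ be Fréchet differentiable at $u:=S(\varphi)$. Let $p\in V$ solve the adjoint equation*

$$\int_\Omega\mathbb C(\varphi)e(v):e(p)\,dx=-(J^0)'(u)v\quad\text{for all }v\in V.\tag{7}$$

*Then for every $\hat\varphi\in\mathscr G_{ad}$, the direction $d:=\hat\varphi-\varphi$ satisfies*

$$\alpha\int_\Omega\Big(\varepsilon\nabla\varphi:\nabla d+\frac1{2\varepsilon}(1-2\varphi)\cdot d\Big)dx+\int_\Omega\big([\mathbb C'(\varphi)d]e(u)-F'(\varphi)d\big):e(p)\,dx\ge0.\tag{8}$$

The differentiability of $J^0$ is needed to write down (7) and is implicit in the original statement.

*Proof* Equation (7) has a unique solution by the Lax–Milgram lemma. Take $\psi=\varphi+td\in\mathscr G_{ad}$ in (6b) and let $t\downarrow0$. Since $\varphi$ and $d$ are bounded, the difference quotients of $\mathbb C$ and $F$ converge in $L^\infty$. As $S(\mathscr G)$ is bounded, (6b) first shows that $S(\varphi+td)\to u$. After division by $t$, it shows that

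$$\frac{S(\varphi+td)-u}{t}\to q:=T_\varphi\big[F'(\varphi)d-[\mathbb C'(\varphi)d]e(u)\big]\quad\text{in }V.$$

Test (7) with $q$, and the equation for $q$ with $p$. This identifies $(J^0)'(u)q$ with the second integral in (8). The left-hand side of (8) is therefore the right derivative of $t\mapsto\mathscr J(\varphi+td)$ at $0$, which is non-negative. □

### 3.3 Second-order optimality conditions

The second-order results of Adam et al. (2018) use one further assumption.

**(A3a)** Assumption (A3) holds, $\widehat{\mathbb C}$ is of class $C^2$, and $\widehat{\mathbb C}''$ is globally Lipschitz.

We now have to estimate products such as $|d|^2\nabla u$ in terms of the $H^1$-norm of $d$. Since $\Omega$ is bounded and Lipschitz, there is $\rho\in(0,1]$ such that each point of $\partial\Omega$ is an endpoint of a segment of length $2\rho$ in $\mathbb R^2\setminus\Omega$. For $0\le s\le1$, define

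$$r_a(x):=\min\{|x-a|,\rho\},\qquad[f]_s^2:=\sup_{a\in\mathbb R^2}\int_\Omega r_a^{-s}|f|^2dx.$$

Then $[f]_0=\|f\|_{L^2}$, the norm $[f]_s$ is non-decreasing in $s$, and $[1]_1<\infty$. The next two lemmas show that solving (2) preserves these norms for small $s$, and that multiplication by an $H^1$-function costs an arbitrarily small decrease of $s$.

**Lemma 2** *Assume (A1) and (A3), and let $0\le s\le s_0:=\kappa/(4\pi\Lambda)$. Then $[\nabla T_\varphi f]_s\le\frac3\kappa[f]_s$ for all $\varphi\in H$ and $f\in L^2(\Omega,\mathbb R^{2\times2})$.*

*Proof* Fix $a\in\mathbb R^2$. Write $r=|x-a|$, let $\Gamma_r$ be the circle of radius $r$ about $a$, and put $\ell:=\operatorname{dist}(a,\mathbb R^2\setminus\Omega)$. If $\ell\le r<\rho$, then $\Gamma_r$ meets $\mathbb R^2\setminus\Omega$. Otherwise $\Gamma_r$ would enclose a point of $\partial\Omega$, and the exterior segment at that point would cross $\Gamma_r$.

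First let $u\in C_c^\infty(\Omega,\mathbb R^2)$ be arbitrary. Let $m(r)$ be the mean of $u$ over $\Gamma_r$ for $r<\ell$, and put $m(r):=0$ for $r\ge\ell$. For every $r<\rho$, each component of $u-m(r)$ vanishes somewhere on $\Gamma_r$. Integrating along the circle from that point and using the Cauchy–Schwarz inequality, we obtain

$$\int_{\Gamma_r}|u-m(r)|^2\le(2\pi r)^2\int_{\Gamma_r}|\nabla u|^2\qquad(0<r<\rho).\tag{9}$$

For $\gamma>0$, let $w(r):=(\gamma+\min\{r,\rho\})^{-s}$. Then $|w'|\le sw/r$, and $w'=0$ for $r>\rho$. The test function is

$$v(x):=w(r)u(x)+\int_r^\infty w'(t)m(t)\,dt.$$

It is Lipschitz on $\mathbb R^2$ and vanishes outside $\Omega$, so $v\in V$. Moreover, $E:=\nabla v-w\nabla u$ equals $w'(r)(u-m(r))\otimes\nabla r$. In polar coordinates, (9) gives

$$\int_\Omega w^{-1}|E|^2dx\le(2\pi s)^2\int_\Omega w|\nabla u|^2dx.\tag{10}$$

The weight $w$ lies between two positive constants. By (10), the linear map $u\mapsto v$ therefore extends continuously to $V$, and (10) remains valid there with $E=\nabla v-w\nabla u$.

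Now take $u=T_\varphi f$ and insert the corresponding $v$ into (5). Put $X^2:=\int_\Omega w|\nabla u|^2dx$, and note that $\int_\Omega w|f|^2dx\le[f]_s^2$. By (4) and (10),

$$\kappa X^2\le\int_\Omega\operatorname{sym}f:(w\nabla u+E)\,dx-\int_\Omega A(\nabla u,E)\,dx\le(1+2\pi s)[f]_sX+2\pi s\Lambda X^2.$$

Since $2\pi s\Lambda\le\kappa/2$ and $2\pi s\le1/2$, it follows that $X\le\frac3\kappa[f]_s$. Let $\gamma\downarrow0$, use monotone convergence, and take the supremum over $a$. □

**Lemma 3** *Assume (A1) and let $0\le s<t\le1$. There is a constant $c$ such that $[\,|d|f\,]_s\le c\|d\|\,[f]_t$ for all $d\in H$ and all $f$ with $[f]_t<\infty$.*

*Proof* Extend $d$ to an $H_0^1$-function on a fixed disc $\Omega'\supset\overline\Omega$, with norm at most $c\|d\|$. For almost every $x$, the representation of a function by its gradient gives

$$|d(x)|\le\frac1{2\pi}\int_{\Omega'}\frac{|\nabla d(b)|}{|x-b|}\,db;$$

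see Gilbarg and Trudinger (2001, Theorem 7.25 and Lemma 7.14) for these two facts. Put $\theta:=t-s>0$. We have $|x-b|\ge r_b(x)$, and $\int_{\Omega'}r_b(x)^{\theta-2}db$ is bounded uniformly in $x$. Hence the Cauchy–Schwarz inequality yields

$$|d(x)|^2\le c\int_{\Omega'}|\nabla d(b)|^2\,r_b(x)^{-\theta}db.$$

Multiply by $r_a(x)^{-s}|f(x)|^2$, use $r_a^{-s}r_b^{-\theta}\le r_a^{-t}+r_b^{-t}$, and integrate first in $x$ and then in $b$. □

**Lemma 4** *Assume (A1). Let $k=1$ and assume (A3), or let $k=2$ and assume (A3a). Then $S:H\to V$ is $k$ times Fréchet differentiable, and $S^{(k)}$ is locally Lipschitz. For $j\le k$, put*

$$\mathbb C_j:=\tfrac1{j!}\mathbb C^{(j)}(\varphi)[d,\dots,d],\qquad F_j:=\tfrac1{j!}F^{(j)}(\varphi)[d,\dots,d],$$

*where the derivatives are taken pointwise. Then $\frac1{j!}S^{(j)}(\varphi)[d,\dots,d]$ equals*

$$u_j:=T_\varphi\Big[F_j-\sum_{i=1}^j\mathbb C_ie(u_{j-i})\Big],\tag{11}$$

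*and, uniformly for $\varphi$ in bounded subsets of $H$,*

$$\Big\|S(\varphi+d)-\sum_{j=0}^ku_j\Big\|_V\le c\|d\|^{k+1}\quad\text{for all }d\in H.\tag{12}$$

*Proof* Let $\varphi$ range over a bounded set. Repeated use of Lemma 3 gives

$$[\,|d|^nf\,]_s\le c\|d\|^n[f]_t,\qquad[\,1+|\varphi|\,]_s\le c\qquad(0\le s<t\le1,\ 0\le n\le3),\tag{13}$$

with constants depending on $s$ and $t$. We have $|\mathbb C_j|\le c|d|^j$ and $|F_j|\le c(1+|\varphi|)|d|^j$. By (13), Lemma 2 and induction on $j$, the functions (11) are well defined and

$$[\nabla u_j]_s\le c\|d\|^j\quad\text{for each }0\le s<s_0.\tag{14}$$

Put $P_\varphi(d):=\sum_{j\le k}u_j$. By the definition of $T_{\varphi+d}$,

$$S(\varphi+d)-P_\varphi(d)=T_{\varphi+d}\big[F(\varphi+d)-\mathbb C(\varphi+d)e(P_\varphi(d))\big].$$

By (11), the field $\sum_{j\le k}F_j-\sum_{i+j\le k}\mathbb C_ie(u_j)$ is $L^2$-orthogonal to $e(v)$ for all $v\in V$. We may therefore subtract it inside the bracket. With $R_j:=\mathbb C(\varphi+d)-\sum_{i\le j}\mathbb C_i$ and (1), this leaves

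$$S(\varphi+d)-P_\varphi(d)=T_{\varphi+d}\Big[\epsilon_0(\varphi_{Ge}R_k+d_{Ge}R_{k-1})I-\sum_{j=0}^kR_{k-j}e(u_j)\Big].$$

Taylor's formula in $\mathbb R^N$ gives $|R_j|\le c|d|^{j+1}$. The last bracket is thus bounded pointwise by

$$c(1+|\varphi|)|d|^{k+1}+c\sum_{j=0}^k|d|^{k+1-j}|\nabla u_j|.$$

By (13) and (14), its $L^2$-norm is at most $c\|d\|^{k+1}$. This proves (12).

It remains to identify the derivatives. By (11), (13) and (14), we have $u_1=L_\varphi d$ with $L_\varphi$ bounded and linear. Likewise, for $k=2$ we have $u_2=\frac12B_\varphi(d,d)$ with $B_\varphi$ bounded, bilinear and symmetric. For $k=1$, set $B_\varphi:=0$. Estimate (12) shows that $S'(\varphi)=L_\varphi$.

Let $\|d\|\le\|h\|\le1$. Both $P_{\varphi+h}(d)$ and $P_\varphi(h+d)$ approximate $S(\varphi+h+d)$, so (12) shows that $\Delta(d):=P_{\varphi+h}(d)-P_\varphi(h+d)$ is $O(\|h\|^{k+1})$. The same is then true of

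$$\tfrac12\big(\Delta(d)-\Delta(-d)\big)=(L_{\varphi+h}-L_\varphi)d-B_\varphi(h,d),$$

$$\Delta(d)+\Delta(-d)-2\Delta(0)=(B_{\varphi+h}-B_\varphi)(d,d).$$

Taking the supremum over $d$, and polarizing in the second line, we obtain

$$\|L_{\varphi+h}-L_\varphi-B_\varphi(h,\cdot)\|\le c\|h\|^k,\qquad\|B_{\varphi+h}-B_\varphi\|\le c\|h\|^{k-1}$$

in the operator norms. For $k=1$, this says that $S'$ is locally Lipschitz. For $k=2$, it says that $S''(\varphi)=B_\varphi$ and that $S''$ is locally Lipschitz. □

As in Adam et al. (2018), the second-order conditions are stated for the strain objective on a measurable set $D\subset\Omega$:

$$J^0=-\tau_D,\qquad\tau_D(v):=\int_D\operatorname{tr}e(v)\,dx.$$

Under (A1) and (A3a), Lemma 4 shows that

$$Q(d):=\alpha\varepsilon\int_\Omega|\nabla d|^2dx-\frac\alpha\varepsilon\int_\Omega|d|^2dx-\tau_D\big(S''(\varphi)[d,d]\big)$$

is a continuous quadratic form on $H$. Since the integral in (3) is a polynomial of degree two in $\varphi$, estimate (12) gives

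$$\mathscr J(\varphi+d)-\mathscr J(\varphi)=\mathscr J'(\varphi)d+\tfrac12Q(d)+O(\|d\|^3).\tag{15}$$

In the next two theorems, $M\subset H$ is any convex set, for example $\mathscr G$ or $\mathscr G_{ad}$. Its radial cone at $\varphi\in M$ is

$$R_M(\varphi):=\{d\in H\mid\varphi+td\in M\text{ for some }t>0\}.$$

**Theorem 2** *Assume (A1) and (A3a), and let $J^0=-\tau_D$. If $\varphi$ is a local minimizer of $\mathscr J$ on $M$, then*

$$Q(d)\ge0\quad\text{for all }d\in\overline{R_M(\varphi)\cap\ker\mathscr J'(\varphi)},$$

*where the closure is taken in $H$.*

*Proof* Let $d\in R_M(\varphi)\cap\ker\mathscr J'(\varphi)$. For small $t>0$, we have $\varphi+td\in M$, and (15) gives $0\le\frac12t^2Q(d)+O(t^3)$. Hence $Q(d)\ge0$. The inequality passes to the closure because $Q$ is continuous. □

**Remark 1** Adam et al. (2018) write this condition with $R_{\mathscr G}(\varphi)$, and their proof uses minimality on $\mathscr G$. That is the case $M=\mathscr G$, which is problem (3) when the $\Pi_i$ are empty. If materials are prescribed, one takes $M=\mathscr G_{ad}$. Minimality on $\mathscr G_{ad}$ alone does not imply the condition for the cone of $\mathscr G$; see the Appendix.

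**Theorem 3** *Assume (A1) and (A3a), and let $J^0=-\tau_D$. Let $\varphi\in M$ be stationary, that is, $\mathscr J'(\varphi)(\hat\varphi-\varphi)\ge0$ for all $\hat\varphi\in M$. Suppose that there are $\eta,\beta>0$ with*

$$Q(d)\ge\beta\|d\|^2\quad\text{for all }d\in R_M(\varphi)\text{ such that }0\le\mathscr J'(\varphi)d\le\eta\|d\|.\tag{16}$$

*Then for every $\delta\in(0,\beta/2)$ there is a neighborhood $\mathscr U$ of $\varphi$ in $H$ such that*

$$\mathscr J(\hat\varphi)-\mathscr J(\varphi)\ge\delta\|\hat\varphi-\varphi\|^2\quad\text{for all }\hat\varphi\in\mathscr U\cap M.$$

*Proof* Let $\hat\varphi\in M$ and $d:=\hat\varphi-\varphi$ with $\|d\|\le1$. Then $d\in R_M(\varphi)$ and $\mathscr J'(\varphi)d\ge0$. By (15) and (16),

$$\mathscr J(\hat\varphi)-\mathscr J(\varphi)\ge\begin{cases}\frac\beta2\|d\|^2-c\|d\|^3&\text{if }\mathscr J'(\varphi)d\le\eta\|d\|,\\[2pt]\eta\|d\|-c\|d\|^2&\text{otherwise.}\end{cases}$$

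Both expressions are at least $\delta\|d\|^2$ when $\|d\|$ is small. □

## 4 Conclusions

We have recovered the three optimality theorems of Adam et al. (2018), together with the existence of a minimizer of (3) and the twice Fréchet differentiability of $S$ on all of $H^1$. Under (A3a), the proof also gives a cubic remainder and a locally Lipschitz second derivative. The auxiliary $W^{1,p}$-estimate of that paper is neither used nor reproved. The second-order argument depends on the planar setting through the circle inequality (9) and through Lemma 3.

## Appendix

The following example justifies the last sentence of Remark 1.

Take $N=2$, with Ge as the first material and SiN as the second. Let $\Pi_1=\Omega$, $\Pi_2=\emptyset$ and $\epsilon_0=0$, and let $\widehat{\mathbb C}$ be the identity tensor. Let $J^0=-\tau_D$, where $D$ is a disc with closure in $\Omega$. Then $\varphi=(1,0)$ is the only feasible point, and $S$ is linear.

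The adjoint state $p$ does not depend on $\sigma_0$. Since $\tau_D\ne0$, equation (7) gives $\int_D\operatorname{div}p\,dx=\|e(p)\|_{L^2}^2>0$. Choose $g\in C^\infty(\overline\Omega)$ with $\int_\Omega g\operatorname{div}p\,dx\ne0$. Adding a constant to $g$ does not change this integral, so we may assume that $g\ge0$ and $\varepsilon\|\nabla g\|_{L^2}<\|g\|_{L^2}$. Then $d:=(-g,g)$ belongs to $R_{\mathscr G}(\varphi)$ and satisfies $Q(d)<0$, whereas

$$\mathscr J'(\varphi)d=\frac\alpha\varepsilon\int_\Omega g\,dx+\sigma_0\int_\Omega g\operatorname{div}p\,dx$$

vanishes for a suitable $\sigma_0$.
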